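# Learning Mixtures of Random Utility Models in Polynomial Time under Every Feature Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of random utility models (RUMs) with features include mixtures of Plackett-Luce (PL) models with features and the latent class logit model. We prove that they can be learned in polynomial time, whatever the distribution of the features. Each agent sees $m\ge3$ alternatives, drawn independently from an unknown distribution on $\mathbb R^d$, and reports one top-$l$ order, possibly just her top choice. For fixed $m$, our algorithm learns a mixture of $k$ components to total variation error $\varepsilon$ in time $\mathrm{poly}(k,d,R,1/\varepsilon)$. For PL, $R$ is one plus the largest standard deviation of a linear utility. For PL with log-concave features, $R=2$ suffices for all parameters. No separation, linear independence or minimum weight is required, and the noise distributions may be unknown. We also show that the problem is hard for statistical query algorithms when $m=2$, and as hard as learning parities with noise when the alternatives are independent only conditionally on the agent's features.

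## 1 Introduction

Preference data are usually collected from people who disagree, about alternatives that are described by features. The standard model for such data is a mixture of random utility models. Each of $k$ types of agents has a linear utility function, and an agent ranks the alternatives by noisy utility. Gumbel noise gives mixtures of Plackett-Luce models with features. For top choices, this is the finite mixed logit model of discrete choice analysis [McFadden and Train, 2000].

Zhao, Liu and Xia [2022] asked when and how these mixtures can be learned from incomplete preferences. They studied identifiability and analyzed the MLE for one component. For mixtures they proposed an EM algorithm without a guarantee, and left efficient algorithms as an open question. Provable algorithms for neighboring models compute moments of the parameters from the *known density* of the features, which is usually Gaussian (Table 1). Features of real alternatives are often discrete or strongly dependent, and their distribution is unknown. This leads to our question. **Can mixtures of many RUMs with features be learned in polynomial time when the feature distribution is arbitrary and unknown?**

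| | response | feature distribution | guarantee for $k$ components |
|---|---|---|---|
| **This work** | top-$l$, fixed $m\ge3$ | arbitrary, unknown | polynomial time, no separation (Thm. 2) |
| [Tkachenko and Lauw, 2016], [Zhao et al., 2022] | top-$l$ | fixed design | none for the algorithm |
| [Bing et al., 2024] | top-1, one long menu | known smooth density | separated, exponential in $k$ |
| [Sedghi et al., 2016] | generalized linear | known smooth density | linearly independent components |
| [Chen et al., 2022] | binary | Gaussian | $\Delta$-separated, time $d^{O(\log k/\Delta^2)}$ |
| [Diakonikolas et al., 2026], [Zheng, 2026], [Cao et al., 2026] | real-valued | Gaussian | polynomial time |

*Table 1: This work and previous work. Rows three to five recover parameters, whereas we learn the probabilities of the responses.*

**Our Contributions.** We answer the question positively for every fixed $m\ge 3$, and we show where the positive answer stops.

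**A feature map from top choices.** Given the agent's type and the winner's utility, two losing alternatives are independent and identically distributed. Their cross-moment matrix is therefore positive semidefinite and has trace at most one after whitening (Lemma 1). A function on which this matrix is small is almost uncorrelated with the relevant functions of every component's utility (Lemma 2). We can thus raise the degree of a family of polynomials repeatedly, discarding all but polynomially many directions each time. The result is one feature map that serves all components (Theorem 1).

**Polynomial-time learning.** Least squares on this feature map learns the distribution of top-$l$ orders (Theorem 2). This covers PL, the probit model and noiseless linear rankings (Corollary 1). It also tolerates a fraction of agents with arbitrary nonlinear utilities (Corollary 2).

**Lower bounds.** The requirement $m\ge3$ cannot be dropped for statistical query algorithms (Theorem 3). Independence of the alternatives cannot be dropped unless noisy parities are easy to learn (Theorem 4).

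The output is a predictor, not a list of parameters. Parameters are not identifiable at this level of generality: a finitely supported feature distribution yields a fixed number of probabilities, while $k$ is unbounded. The exponents in our running time are large and have not been optimized.

**Related Work and Discussions.** To our knowledge, no algorithm polynomial in $k$ was known for arbitrary mixtures in this setting, even for PL. Besides the work in Table 1, Sun et al. [2014] recover the span of a mixture of linear classifiers, and Hu et al. [2022] learn mixed logits from histories of choices. That triples can *identify* more than pairs is known for models without features [Chierichetti et al., 2018; Cherapanamjeri et al., 2025]. Our separation between pairs and triples is computational. Its hard side is essentially due to Diakonikolas, Kane and Sun [2023].

Raising the degree by one and then compressing is the idea of implicit moment estimation, due to Liu and Li [2022] and Diakonikolas and Kane [2025]. It underlies the last row of Table 1. Those algorithms compress the tensors $\sum_r\alpha_r(\beta^{(r)})^{\otimes t}$, which they estimate through Hermite polynomials or similar identities. We have no such identities, so we compress spaces of functions in $L^2$ of the unknown distribution. We also borrow the use of two views for dimension reduction [Kakade and Foster, 2007], the layerwise construction of polynomial features [Livni et al., 2013], and the removal of points of high leverage [Blum et al., 1998].

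## 2 Preliminaries

A top-$l$ order on $[m]$ lists the $l$ best alternatives in order. Let $\mathcal O$ be the set of all top-$l$ orders with $1\le l\le m-1$, so that $|\mathcal O|\le2\,m!$. We use the model of Zhao et al. [2022] with a random design.

**Definition 1 ($k$-RUM$_D$-TO).** The model consists of a distribution $D$ on $\mathbb R^d$, mixing coefficients $\alpha_1,\dots,\alpha_k$, vectors $\beta^{(1)},\dots,\beta^{(k)}\in\mathbb R^d$, noise distributions $\nu_1,\dots,\nu_k$ on $\mathbb R$, and a distribution $\phi$ on $\{1,\dots,m-1\}$. For each agent:

1. Features $x_1,\dots,x_m\sim D$, a component $r\sim\alpha$ and a length $l\sim\phi$ are drawn independently.
2. The utilities are $U_a=\beta^{(r)}\cdot x_a+\eta_a$, with independent $\eta_a\sim\nu_r$.
3. The learner sees $X=(x_1,\dots,x_m)$ and the top-$l$ order $O$ of the utilities, with ties broken uniformly at random.

We write $P(O\mid X)$ for the conditional probability of $O$.

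Let $\hat\nu(\omega)=\mathbb E_{\eta\sim\nu}e^{i\omega\eta}$, and let $R\ge1$. The following assumption concerns one component at a time.

**Assumption 1.** For every $r$:

- (i) $|\hat\nu_r|$ is nonincreasing on $[0,\infty)$.
- (ii) The utility of a random alternative has finite variance $\sigma_r^2$, and $\Pr(0<|U_1-U_2|\le s\sigma_r\mid r)\le Rs$ for all $s>0$.

Part (i) holds for Gumbel, Gaussian, logistic, Laplace and exponential noise of any scale, and for zero noise. For instance, the standard Gumbel distribution has $|\hat\nu(\omega)|^2=\pi\omega/\sinh(\pi\omega)$. Part (ii) is a soft margin condition.

**Example 1.**

(a) Let $D$ be arbitrary, let the noise be standard Gumbel or standard Gaussian, and suppose $\mathrm{Var}(\beta^{(r)}\cdot x)\le b^2$. Then $U_1-U_2$ has density at most $0.3$ and $\sigma_r\le b+1.3$. So $R=b+1$ suffices.

(b) Let $D$ and the noise be log-concave, with zero noise allowed. Then the utility is log-concave. A log-concave density on $\mathbb R$ with variance one is bounded by one [Lovász and Vempala, 2007]. So $R=2$ suffices for every $\beta^{(r)}$.

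(c) Let $D$ be any distribution on $\{0,1\}^d$, let the noise be zero, and let $\beta^{(r)}$ have integer entries in $[-b,b]$, where $b\geq 1$. Distinct utilities differ by at least one, and $\sigma_r\le bd$. So $R=bd$ suffices. $\square$

Shifting or rescaling all utilities of a component does not change its orders. We therefore write the utility of component $r$ as $U=\xi_r(x)+\eta$, where $\xi_r$ is affine, both terms have mean zero, and
$$\mathbb E\,\xi_r(x)^2+\mathbb E\,\eta^2\le1,\qquad \Pr(0<|U_1-U_2|\le s\mid r)\le Rs.\tag{1}$$
From now on $\nu_r$ is the normalized noise distribution. It still satisfies (i).

For functions, $\|\cdot\|$ is the $L^2$ norm. For vectors it is the Euclidean norm. The product $v\cdot z=\sum_jv_jz_j$ is bilinear, also for complex vectors. We count operations on real numbers and treat symmetric eigendecomposition as a polynomial-time operation.

## 3 Learning a Feature Map from Top Choices

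Let $m\ge3$. Let $Y$ be the indicator that alternative 1 is ranked first, which every top-$l$ order reveals. For a real function $\psi\in L^2(D)$, define
$$Q(\psi)=\mathbb E\,[\,Y\,\psi(x_2)\,\psi(x_3)\,].$$
The first lemma implies that $Q$ can be large in only a few directions.

**Lemma 1.** *Let $Z$ be a real vector-valued function with $\mathbb E\,Z(x)Z(x)^\top\preceq I$. Then $M=\mathbb E[Y\,Z(x_2)Z(x_3)^\top]$ is symmetric and positive semidefinite, and $\operatorname{tr}M\le1$.*

The second lemma says that directions in which $Q$ is small can be discarded.

**Lemma 2.** *For every $r$ with $\alpha_r>0$, every $\omega\in\mathbb R$, every integer $n\ge4$ and every real $\psi\in L^2(D)$,*
$$|\hat\nu_r(\omega)|\,\Big|\mathbb E\big[e^{i\omega\xi_r(x)}\psi(x)\big]\Big|\le2n^{(m-1)/2}\sqrt{\frac{Q(\psi)}{\alpha_r}}+\sqrt{\frac3n+\frac{4|\omega|}{\sqrt n}}\;\|\psi\|.$$

Both proofs are in Appendix A.1.

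The algorithm rests on the approximation $e^{i\omega\xi_r}\approx(1+i\omega\xi_r/J)^J$. It does not know $\xi_r$, so in each of $J$ rounds it multiplies its current features by *all* affine functions. It then whitens the products and keeps the leading directions of $Q$. Below, $\bar x=(1,x)$, and $S^+$ is the pseudoinverse of $S$.

---

**Algorithm 1: Feature map**

**Input:** An integer $A\ge\max(k,d+1,100)$. Put $J=A^{10}$ and $N=A^{60m}$.

**Output:** The map $\Phi=\Phi_J$.

**Initialization:** Draw $A^3$ feature vectors $x^{(j)}\sim D$, and put $S=\sum_j\bar x^{(j)}\bar x^{(j)\top}$. Define
$$G_0=\{x:\bar x\in\operatorname{range}S,\ \bar x^\top S^+\bar x\le1\},\qquad\Phi_0(x)=1_{G_0}(x)\,(S^+)^{1/2}\bar x.$$

**For** $t=0,\dots,J-1$:

1. *Multiply.* Let $\Psi=\Phi_t\otimes\Phi_0$.
2. *Whiten.* Let $\hat\Sigma$ be the mean of $\Psi(x_1)\Psi(x_1)^\top$ over $N^9$ fresh agents. Put $\tilde\Sigma=\hat\Sigma+I/N$ and $Z=\tilde\Sigma^{-1/2}\Psi$.
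3. *Compress.* Let $\hat M$ be the symmetrized mean of $Y\,Z(x_2)Z(x_3)^\top$ over $N^9$ fresh agents. Let the columns of $V$ be orthonormal eigenvectors for its $N$ largest eigenvalues, or for all eigenvalues if there are fewer.
4. *Trim.* Put $G_{t+1}=\{x\in G_t:\|Z(x)\|\le N\}$ and $\Phi_{t+1}=1_{G_{t+1}}V^\top Z$.

---

The map $\Phi$ is stored through the matrices computed along the way. It has at most $N$ coordinates and satisfies $\|\Phi(x)\|\le N$ everywhere. Both constructing it and evaluating it take $A^{O(m)}$ operations.

**Theorem 1.** *Let $m\ge3$, and suppose that Assumption 1 holds. With probability at least $1-4/A$, the output of Algorithm 1 has the following property. For every $r$ with $\alpha_r\ge1/A$, and every $\omega$ with $|\omega|\le A$ and $|\hat\nu_r(\omega)|\ge1/A$, there is a complex vector $w$ with*
$$\|w\|\le2\qquad\text{and}\qquad\big\|w\cdot\Phi-e^{i\omega\xi_r}\big\|\le2/\sqrt A.$$

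The proof is in Appendix A.2. There are polynomially many rounds, so it is essential that their errors add up and are not amplified. Multiplication causes almost no amplification, because the factor $1+i\omega\xi_r/J$ is represented exactly and has modulus close to one on $G_0$. Compression acts on the earlier error as a contraction.

## 4 Learning $k$-RUM$_D$-TO in Polynomial Time

Given the component and the features, the utilities are independent. The probability of an order is therefore close to a linear function of
$$\Phi^{\otimes}(X)=\Phi(x_1)\otimes\dots\otimes\Phi(x_m),$$
and it remains to fit this function.

---

**Algorithm 2: Learning the mixture**

**Input:** $k,d,R,\varepsilon$. Put $\kappa=\lceil6\,m!\,kdR/\varepsilon^2\rceil$ and $A=\kappa^{14}$.

**Output:** A conditional distribution $\hat P$.

1. Compute $\Phi$ by Algorithm 1.
2. Draw $N^{5m}$ fresh agents. For each $o\in\mathcal O$, find $\hat\theta_o$ minimizing the empirical mean of $(\theta\cdot\Phi^{\otimes}(X)-1\{O=o\})^2$ over $\|\theta\|\le A^m$, to within $1/A$.
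3. Let $\hat P(\cdot\mid X)$ be the Euclidean projection of $(\hat\theta_o\cdot\Phi^{\otimes}(X))_{o\in\mathcal O}$ onto the probability simplex.

---

**Theorem 2.** *Let $m\ge3$ and $0<\varepsilon<1/3$. For every distribution $D$ on $\mathbb R^d$ and every $k$-RUM$_D$-TO satisfying Assumption 1, Algorithm 2 outputs with probability at least $1-\varepsilon$ a conditional distribution $\hat P$ with*
$$\mathbb E_{X\sim D^m}\ d_{\mathrm{TV}}\big(\hat P(\cdot\mid X),\,P(\cdot\mid X)\big)\le\varepsilon.$$
*The number of agents, the running time and the time to evaluate $\hat P$ are at most $(m!\,kdR/\varepsilon)^{O(m^2)}$.*

The proof is in Appendix A.3. The algorithm is given neither $D$ nor the noise distributions. If agents report linear orders on long lists, we can restrict the orders to any fixed number of positions and apply the theorem to those.

Example 1 gives the following consequences.

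**Corollary 1.** *Fix $m\ge3$. The following mixtures of $k$ components are learnable from top-$l$ orders, and in particular from top choices.*

- *(a) PL or probit models under any $D$, in time $\mathrm{poly}(k,d,b,1/\varepsilon)$, where $b\geq 1$ bounds the standard deviations of the $\beta^{(r)}\cdot x$.*
- *(b) PL, probit or noiseless models under any log-concave $D$, in time $\mathrm{poly}(k,d,1/\varepsilon)$, with no condition on the parameters.*
- *(c) Noiseless linear rankings with integer weights in $[-b,b]$ under any $D$ on $\{0,1\}^d$, in time $\mathrm{poly}(k,d,b,1/\varepsilon)$.*

Other kinds of agents only add nonnegative terms to $Q$, so they cannot hide a component.

**Corollary 2.** *Suppose that $\sum_r\alpha_r=1-\gamma$, and that the remaining agents have arbitrary types, independent of $X$. Assume only that, given such a type, the pairs $(x_a,U_a)$ are i.i.d. Then Theorem 2 holds with error $\varepsilon+\gamma\sqrt{m!}$.*

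The proof is in Appendix A.4.

## 5 Lower Bounds

A statistical query (SQ) algorithm accesses the data only through expectations of $[-1,1]$-valued functions, each given up to an additive tolerance. When $D$ is known, Algorithm 2 is an SQ algorithm with polynomially many queries of inverse polynomial tolerance. No such algorithm exists for pairwise comparisons.

**Theorem 3.** *Let $m=2$, let $D=\mathcal N(0,I_d)$, and let $k\ge3$ be odd. Every SQ algorithm that learns mixtures of $k$ PL models with features to error $1/(10k)$ either makes $2^{d^{\Omega(1)}}$ queries or uses tolerance $d^{-\Omega(k)}$.*

The proof, in Appendix A.5, transfers a construction of Diakonikolas et al. [2023] to PL. A linear order on three alternatives determines their pairwise comparisons. So in the SQ model, the pairwise probabilities of these mixtures can be learned efficiently from ranked triples but not from pairs.

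Next we consider bilinear features $x_a=y\otimes z_a$, where $y$ describes the agent and the $z_a$ are i.i.d. The $x_a$ are then i.i.d. only conditionally on $y$. In the problem of learning parities with noise (LPN), one must recover $T\subseteq[n]$ from samples $(y,\sum_{j\in T}y_j+e\bmod2)$, where $y$ is uniform on $\{0,1\}^n$ and $e\sim\mathrm{Bernoulli}(1/4)$.

**Theorem 4.** *Fix $m\ge2$. Suppose that mixtures of $k$ PL models with bilinear features and $|\beta^{(r)}\cdot x_a|\le b$ can be learned in time $\mathrm{poly}(k,d,b,1/\varepsilon)$, even from linear orders. Then LPN can be solved in polynomial time.*

The proof is in Appendix A.6.

## 6 Summary and Future Work

For every fixed number $m\ge3$ of independently drawn alternatives, mixtures of RUMs with features are learnable in time $\mathrm{poly}(k,d,R,1/\varepsilon)$ under every feature distribution. We do not know whether the dependence on $R$ can be made polylogarithmic, or whether linear orders can be learned in time polynomial in $m$. It is also open which feature distributions allow the parameters to be extracted efficiently from the learned feature map.

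## References

- X. Bing, F. Bunea, J. Niles-Weed, M. Wegkamp. The EM-algorithm and the method of moments in softmax mixture models. arXiv:2409.09903, 2024.
- A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- Y. Cao, H. Qi, H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967, 2026.
- A. Chen, A. De, A. Vijayaraghavan. Algorithms for learning a mixture of linear classifiers. *ALT*, 2022.
- Y. Cherapanamjeri, C. Daskalakis, G. Farina, S. Mohammadpour. Learning correlated reward models: statistical barriers and opportunities. arXiv:2510.15839, 2025.
- F. Chierichetti, R. Kumar, A. Tomkins. Learning a mixture of two multinomial logits. *ICML*, 2018.
- I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
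- I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*, 2025.
- I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
- I. Diakonikolas, D. Kane, Y. Sun. SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876, 2023.
- Y. Hu, D. Simchi-Levi, Z. Yan. Learning mixed multinomial logits with provable guarantees. *NeurIPS*, 2022.
- S. Kakade, D. Foster. Multi-view regression via canonical correlation analysis. *COLT*, 2007.
- A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
- R. Livni, S. Shalev-Shwartz, O. Shamir. An algorithm for training polynomial networks. arXiv:1304.7045, 2013.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
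- D. McFadden, K. Train. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 2000.
- H. Sedghi, M. Janzamin, A. Anandkumar. Provable tensor methods for learning mixtures of generalized linear models. *AISTATS*, 2016.
- Y. Sun, S. Ioannidis, A. Montanari. Learning mixtures of linear classifiers. *ICML*, 2014.
- M. Tkachenko, H. Lauw. Plackett-Luce regression mixture model for heterogeneous rankings. *CIKM*, 2016.
- Z. Zhao, A. Liu, L. Xia. Learning mixtures of random utility models with features from incomplete preferences. *IJCAI*, 2022. arXiv:2006.03869.
- Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

## A Proofs

### A.1 Useful Lemmas

Fix a component $r$. Let $H$ be the distribution function of its utility, and let $q$ be the quantile function. With independent $\upsilon_a$ uniform on $[0,1]$, put
$$W_a=(1-\upsilon_a)H(U_a-)+\upsilon_aH(U_a).$$
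Then $W_a$ is uniform on $[0,1]$, and $U_a=q(W_a)$ almost surely. Ranking by $W_a$ is ranking by $U_a$ with ties broken uniformly. The pairs $(x_a,W_a)$ are i.i.d. We write $\mathbb E_r$ for expectation over one such pair $(x,W)$.

**Proof of Lemma 1.** Given $r$ and $W_1=\tau$, we have $Y=\prod_{a\ge2}1\{W_a<\tau\}$. By independence,
$$M=\sum_r\alpha_r\int_0^1\tau^{m-3}\,\mu_r(\tau)\mu_r(\tau)^\top\,d\tau,\qquad\mu_r(\tau)=\mathbb E_r\big[Z(x)\,1\{W<\tau\}\big].\tag{2}$$
Thus $M$ is symmetric and positive semidefinite. For every unit vector $y$, we have $|y\cdot\mu_r(\tau)|\le\|y\cdot Z\|\le1$. Hence $\|\mu_r(\tau)\|\le1$ and $\operatorname{tr}M\le1$. $\square$

**Proof of Lemma 2.** Put $p(\tau)=\mathbb E_r[\psi(x)1\{W<\tau\}]$. Identity (2) holds for every square-integrable $Z$. Taking $Z=\psi$ gives
$$Q(\psi)\ge\alpha_r\int_0^1\tau^{m-3}p(\tau)^2\,d\tau.\tag{3}$$
The noise is independent of $x$, so the quantity to be bounded equals $|\mathbb E_r[e^{i\omega q(W)}\psi(x)]|$.

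We replace $e^{i\omega q}$ by a step function on a shifted grid. For $s\in(0,1)$, let $\tau_j=(j+s)/n$ for $1\le j\le n-2$. Let $\chi_s$ equal $e^{i\omega q(\tau_j)}$ on $[\tau_j,\tau_{j+1})$ for $1\le j\le n-3$. Let it be zero on the rest of $[0,1]$, which has measure $3/n$.

Since $\mathbb E_rU^2\le1$, we have $|q|\le\sqrt n$ on $[1/n,1-1/n]$. Using $|e^{iu}-e^{iv}|^2\le2|u-v|$ and the monotonicity of $q$,
$$\mathbb E_r\big|e^{i\omega q(W)}-\chi_s(W)\big|^2\le\frac3n+\frac{2|\omega|}n\sum_{j=1}^{n-3}\big(q(\tau_{j+1})-q(\tau_j)\big)\le\frac3n+\frac{4|\omega|}{\sqrt n}.$$
By Cauchy–Schwarz, the replacement costs at most the second term in the lemma. Moreover,
$$\big|\mathbb E_r[\chi_s(W)\psi(x)]\big|\le\sum_{j=1}^{n-3}|p(\tau_{j+1})-p(\tau_j)|\le2\sum_{j=1}^{n-2}|p(\tau_j)|.$$
The average of the right side over $s$ is at most
$$2n\int_{1/n}^1|p(\tau)|\,d\tau\le2n\cdot n^{(m-3)/2}\Big(\int_0^1\tau^{m-3}p(\tau)^2d\tau\Big)^{1/2}.$$
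By (3), this is at most the first term in the lemma. $\square$

The next lemma handles the initialization without any assumption on the tails or the conditioning of $D$.

**Lemma 3.** *We always have $\|\Phi_0(x)\|\le1$. With probability at least $1-3/A$, we have $D(G_0)\ge1-1/A$, and there are real vectors $u_0,\dots,u_k$ such that*
$$u_0\cdot\Phi_0=1\ \text{ and }\ u_r\cdot\Phi_0=\xi_r\ \text{ on }G_0,\qquad\|u_0\|=A^{3/2},\quad\|u_r\|\le A^3\quad(1\le r\le k).$$
*In particular, $|\xi_r|\le A^3$ on $G_0$.*

**Proof.** The first claim follows from the definition of $G_0$. Draw one more point $x\sim D$, and consider its leverage $\ell=\bar x^\top(S+\bar x\bar x^\top)^+\bar x$. If $\bar x\notin\operatorname{range}S$, then $\ell=1$. Otherwise $\ell=h/(1+h)$, where $h=\bar x^\top S^+\bar x$. So $x\notin G_0$ implies $\ell>1/2$.

The leverages of the $A^3+1$ points are exchangeable and sum to at most $d+1\le A$. Hence $\mathbb E\,D(G_0^c)\le2/A^2$. By Markov's inequality, $D(G_0^c)\le1/A$ with probability at least $1-2/A$.

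For $x\in G_0$ and $v\in\mathbb R^{d+1}$,
$$v\cdot\bar x=(S^{1/2}v)\cdot\Phi_0(x),\qquad\|S^{1/2}v\|^2=\sum_j(v\cdot\bar x^{(j)})^2.$$
Apply this to the affine functions $1$ and $\xi_r$. We get $\|u_0\|^2=A^3$ and, by (1), $\mathbb E\sum_{r\ge1}\|u_r\|^2\le kA^3\le A^4$. This sum is at most $A^5$ with probability at least $1-1/A$. $\square$

The last lemma shows that compression does not amplify an existing error.

**Lemma 4.** *Let $\Psi$ be a bounded real vector-valued function, and let $\Sigma=\mathbb E\Psi\Psi^\top$. Suppose that $\tilde\Sigma\succeq I/N$ and $0\preceq\tilde\Sigma-\Sigma\preceq2I/N$. Put $Z=\tilde\Sigma^{-1/2}\Psi$. Let $\Pi$ be a real orthogonal projection, and let $\Pi^\perp=I-\Pi$. For every complex $f\in L^2(D)$ and every complex vector $v$, the vector $c=\tilde\Sigma^{1/2}v$ satisfies*
$$\|(\Pi c)\cdot Z-f\|\le\|v\cdot\Psi-f\|+\big\|\Pi^\perp\mathbb E[fZ]\big\|+\frac{2\|v\|}{\sqrt N},\qquad\|c\|^2\le\|v\cdot\Psi\|^2+\frac{2\|v\|^2}N.$$

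**Proof.** Let $T$ be the operator $y\mapsto y\cdot Z$ into $L^2(D)$. Its adjoint is $T^*h=\mathbb E[hZ]$, and
$$T^*T=\tilde\Sigma^{-1/2}\Sigma\tilde\Sigma^{-1/2}\preceq I.$$
Put $e=Tc-f=v\cdot\Psi-f$ and
$$z=(I-T^*T)c=\tilde\Sigma^{-1/2}(\tilde\Sigma-\Sigma)v.$$
Then $\|z\|\le2\|v\|/\sqrt N$ and $c=T^*f+T^*e+z$. Therefore
$$T\Pi c-f=e-T\Pi^\perp c=(I-T\Pi^\perp T^*)e-T\Pi^\perp T^*f-T\Pi^\perp z.$$
The first inequality follows because $\|T\|\le1$ and $0\preceq T\Pi^\perp T^*\preceq I$. The second follows from $\|c\|^2=v^*\tilde\Sigma v$ and $v^*\Sigma v=\|v\cdot\Psi\|^2$. $\square$

### A.2 Proof of Theorem 1

**Part I: the good event.** In round $t$, the functions $\Psi$ and $Z$ vanish outside $G_t$ and have at most $NA$ coordinates. They satisfy $\|\Psi(x)\|\le N$ and $\|Z(x)\|\le N^{3/2}$. So the matrices averaged in Steps 2 and 3 have Frobenius norm at most $N^3$.

Condition on all earlier samples. By Chebyshev's inequality, each average is within $1/N$ of its mean in Frobenius norm, except with probability $N^6N^2/N^9=1/N$. Since $2J/N\le1/A$, with probability at least $1-4/A$ all these estimates are accurate and the conclusions of Lemma 3 hold. We work on this event, which does not depend on $r$ or $\omega$.

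In every round, $\tilde\Sigma$ then satisfies the hypotheses of Lemma 4, and $\mathbb EZZ^\top\preceq I$. In particular $\mathbb E\|Z(x)\|^2\le NA$, so Step 4 removes mass at most $A/N$. Hence
$$D(G_J^c)\le1/A+JA/N\le2/A.\tag{4}$$

**Part II: the discarded directions.** Fix $r$ and $\omega$ as in the theorem. Put $\delta=\omega/J$ and $f_t=e^{it\delta\xi_r}$. By Assumption 1(i), $|\hat\nu_r(t\delta)|\ge1/A$ for $0\le t\le J$.

In round $t$, let $\Pi=VV^\top$. We claim that
$$\big\|\Pi^\perp\mathbb E[f_{t+1}Z]\big\|\le2A^{-13}.\tag{5}$$
This is trivial if $\Pi^\perp=0$. Otherwise, let $y$ be a real unit vector in the range of $\Pi^\perp$, and put $\psi=y\cdot Z$. Then $\|\psi\|\le1$. By Lemma 1, the $(N+1)$-st largest eigenvalue of $M$ is at most $1/N$. Weyl's inequality gives
$$Q(\psi)=y^\top My\le\lambda_{N+1}(\hat M)+1/N\le3/N.$$
Now apply Lemma 2 at frequency $(t+1)\delta$ with $n=A^{60}$:
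$$|\mathbb E[f_{t+1}\psi]|\le A\Big(2A^{30(m-1)}\sqrt{3A/N}+\sqrt{3A^{-60}+4A^{-29}}\Big)\le3A^{-13.5}\le A^{-13}.$$
So the real and imaginary parts of $\Pi^\perp\mathbb E[f_{t+1}Z]$ each have norm at most $A^{-13}$. This proves (5).

**Part III: the induction.** We construct vectors $w_t$ with $\|w_t\|\le A^2$ and
$$b_t:=\big\|w_t\cdot\Phi_t-1_{G_t}f_t\big\|\le2tA^{-12}.\tag{6}$$
For $t=0$, take $w_0=u_0$.

Suppose that $w_t$ has been constructed, where $t<J$. Put $u=u_0+i\delta u_r$ and $g=1+i\delta\xi_r$. Then $\|u\|\le A^2$. On $G_0$ we have $u\cdot\Phi_0=g$ and $|\delta\xi_r|\le A^{-6}$, and therefore
$$|g-e^{i\delta\xi_r}|\le A^{-12}/2,\qquad|g|\le1+A^{-12}.$$
Let $v=w_t\otimes u$. Then $\|v\|\le A^4$ and $v\cdot\Psi=g\,(w_t\cdot\Phi_t)$. Hence
$$\|v\cdot\Psi-1_{G_t}f_{t+1}\|\le(1+A^{-12})b_t+A^{-12}/2.\tag{7}$$

Define $c=\tilde\Sigma^{1/2}v$ and $w_{t+1}=V^\top c$, so that $w_{t+1}\cdot\Phi_{t+1}=1_{G_{t+1}}(\Pi c)\cdot Z$. Apply Lemma 4 with $f=1_{G_t}f_{t+1}$. Since $Z$ vanishes outside $G_t$, we have $\mathbb E[fZ]=\mathbb E[f_{t+1}Z]$. Restricting to $G_{t+1}\subseteq G_t$ can only decrease the error. By (5) and (7),
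$$b_{t+1}\le(1+A^{-12})b_t+\frac{A^{-12}}2+2A^{-13}+\frac{2A^4}{\sqrt N}\le b_t+2A^{-12},$$
where we used $b_t\le2A^{-2}\le1$. Also, (7) gives $\|v\cdot\Psi\|\le3/2$. The second inequality of Lemma 4 then gives $\|w_{t+1}\|\le\|c\|\le2$. This completes the induction.

Finally, by (4) and (6),
$$\|w_J\cdot\Phi-e^{i\omega\xi_r}\|\le2A^{-2}+\sqrt{2/A}\le2/\sqrt A.\qquad\square$$

### A.3 Proof of Theorem 2

Assume the conclusion of Theorem 1. For a function $F$ of $X$ with values in $\mathbb R^{\mathcal O}$, write
$$\|F\|_*=\big(\mathbb E_X\|F(X)\|_1^2\big)^{1/2}.$$
Let $P_r$ be the conditional distribution of $O$ given $X$ and the component $r$, so that $P=\sum_r\alpha_rP_r$. The choice of $\kappa$ gives $\kappa\ge3m^2R$ and $\kappa\ge3|\mathcal O|/\varepsilon^2$.

**Part I: smoothing the utilities.** Let $L=\kappa^5$ and $\mathbb T=[-\pi\kappa,\pi\kappa)$. The Fejér kernel
$$K(u)=\frac1{2\pi\kappa}\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)e^{iju/\kappa}$$
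is an even probability density on $\mathbb T$, and it satisfies $K(u)\le\pi\kappa/(2Lu^2)$ there. Fix $r$. Draw independent $\zeta_a$ with this density, and let $U'_a\in\mathbb T$ be $U_a+\zeta_a$ reduced modulo $2\pi\kappa$. Define $P'_r$ like $P_r$, with $U'$ in place of $U$.

We may break ties in $U$ by $\zeta$. Then $U$ and $U'$ induce the same order unless one of the following events occurs:

- $|U_a|>\kappa$ for some $a$, which has probability at most $m/\kappa^2$;
- $|\zeta_a|>\kappa^{-2}$ for some $a$, which has probability at most $\pi m/\kappa^2$;
- $0<|U_a-U_b|\le2\kappa^{-2}$ for some $a<b$, which has probability at most $m^2R/\kappa^2$.

The first and third bounds use (1). The union $E$ of these events has probability at most $1/\kappa$. Since $\|P_r(\cdot\mid X)-P'_r(\cdot\mid X)\|_1\le2\Pr(E\mid X)$, we obtain
$$\|P_r-P'_r\|_*\le2/\sqrt\kappa.\tag{8}$$

**Part II: a linear approximation.** Let $\alpha_r\ge1/A$. Given $x_a=x$, the density of $U'_a$ on $\mathbb T$ is
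$$h(u,x)=\frac1{2\pi\kappa}\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)e^{-iju/\kappa}\,\hat\nu_r(j/\kappa)\,e^{ij\xi_r(x)/\kappa}.$$
All the frequencies $j/\kappa$ lie in $[-A,A]$. Drop the terms with $|\hat\nu_r(j/\kappa)|<1/A$. In the other terms, replace $e^{ij\xi_r/\kappa}$ by its approximation from Theorem 1. Then take the real part. The result has the form $\tilde h(u,x)=w(u)\cdot\Phi(x)$, where
$$\int_{\mathbb T}\|w(u)\|\,du\le4L\le A.$$
Each function $\hat\nu_r(j/\kappa)e^{ij\xi_r/\kappa}$ has changed by at most $2/\sqrt A$ in $L^2(D)$. By Minkowski's inequality, the function $\rho(x)=\int_{\mathbb T}|\tilde h(u,x)-h(u,x)|\,du$ satisfies
$$\|\rho\|\le4L/\sqrt A=4/\kappa^2.$$

For a top-$l$ order $o$, let $C_o\subseteq\mathbb T^m$ be the set of utility vectors with distinct entries that induce it. Then
$$P'_r(o\mid X)=\phi_l\int_{C_o}\prod_ah(u_a,x_a)\,du.$$
Define $\tilde P_r$ by the same formula with $\tilde h$ in place of $h$. Then $\tilde P_r(o\mid X)=\theta_{r,o}\cdot\Phi^{\otimes}(X)$, where
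$$\theta_{r,o}=\phi_l\int_{C_o}w(u_1)\otimes\dots\otimes w(u_m)\,du,\qquad\|\theta_{r,o}\|\le A^m.$$
For each $l$ the sets $C_o$ are disjoint, and $\sum_l\phi_l=1$. Since $h(\cdot,x)$ is a probability density, expanding the product gives
$$\|\tilde P_r(\cdot\mid X)-P'_r(\cdot\mid X)\|_1\le\sum_{\emptyset\ne B\subseteq[m]}\ \prod_{a\in B}\rho(x_a).$$
The $x_a$ are independent, so
$$\|\tilde P_r-P'_r\|_*\le(1+4/\kappa^2)^m-1\le1/\kappa.\tag{9}$$

Put $\theta_o=\sum_{r:\alpha_r\ge1/A}\alpha_r\theta_{r,o}$, so that $\|\theta_o\|\le A^m$. The omitted components have total weight at most $k/A\le1/\kappa$. By (8) and (9),
$$\big\|(\theta_o\cdot\Phi^{\otimes})_{o}-P\big\|_*\le2/\sqrt\kappa+2/\kappa\le3/\sqrt\kappa.\tag{10}$$

**Part III: regression.** Up to a term independent of $\theta$, the population loss in Step 2 is
$$\theta^\top\mathbb E\big[\Phi^{\otimes}(\Phi^{\otimes})^\top\big]\theta-2\theta\cdot\mathbb E\big[1\{O=o\}\Phi^{\otimes}\big].\tag{11}$$
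It also differs from $\|\theta\cdot\Phi^{\otimes}-P(o\mid\cdot)\|^2$ by a term independent of $\theta$.

We have $\|\Phi^{\otimes}(X)\|\le N^m$. By Chebyshev's inequality, $N^{5m}$ agents estimate both expectations in (11) to within $A^{-3m}$, for all $o$ at once, with probability at least $1-1/A$. The empirical version of (11) is then within $1/A$ of (11) on the ball $\|\theta\|\le A^m$. So $\hat\theta_o$ minimizes the population loss on this ball to within $3/A$. By (10),
$$\sum_o\|\hat\theta_o\cdot\Phi^{\otimes}-P(o\mid\cdot)\|^2\le9/\kappa+3|\mathcal O|/A\le10/\kappa.$$
Projection onto the simplex does not increase the Euclidean distance to $P(\cdot\mid X)$. By Cauchy–Schwarz,
$$\mathbb E_X\,d_{\mathrm{TV}}\big(\hat P(\cdot\mid X),P(\cdot\mid X)\big)\le\tfrac12\sqrt{10|\mathcal O|/\kappa}\le\varepsilon.$$

The total failure probability is at most $5/A\le\varepsilon$. Step 2 minimizes a convex quadratic over a ball. The dimension, the radius, the coefficients and the inverse accuracy are all at most $N^{O(m)}$, so projected gradient descent takes $N^{O(m)}$ operations. The total cost is $N^{O(m)}=\kappa^{O(m^2)}$. $\square$

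### A.4 Proof of Corollary 2

Identity (2) uses only that the pairs $(x_a,U_a)$ are i.i.d. given the type. It remains true with the sum replaced by an average over all types. Lemma 1 and inequality (3) are therefore unchanged, and so is Theorem 1.

The additional agents raise the right side of (10) by at most $\gamma$. Part III of Appendix A.3 then bounds the error by
$$\tfrac12\sqrt{|\mathcal O|}\,\big(\sqrt{10/\kappa}+\gamma\big)\le\varepsilon+\gamma\sqrt{m!}.\qquad\square$$

### A.5 Proof of Theorem 3

We use the following result of Diakonikolas et al. [2021]. It is the two-dimensional case of the statement in [Diakonikolas et al., 2023, Section 3].

*Let $g:\mathbb R^2\to[-1,1]$ be orthogonal, under the standard Gaussian measure, to all polynomials of degree less than $k$. Let $z\sim\mathcal N(0,I_d)$ and $y\in\{\pm1\}$. Suppose an SQ algorithm distinguishes the case $\mathbb E[y\mid z]=0$ from the case $\mathbb E[y\mid z]=g(Bz)$, where $B\in\mathbb R^{2\times d}$ is unknown and has orthonormal rows. Then it makes $2^{d^{\Omega(1)}}$ queries or uses tolerance $d^{-\Omega(k)}$.*

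Let $v_r=(\cos(2\pi r/k),\sin(2\pi r/k))$, $\beta^{(r)}=4\sqrt2\,kB^\top v_r$ and $\alpha_r=1/k$. Put $z=(x_1-x_2)/\sqrt2$ and $y=2Y-1$. The vector $x_1+x_2$ is independent of $(z,y)$, so queries about an agent reduce to queries about $(z,y)$. We have $\mathbb E[y\mid z]=g(Bz)$, where
$$g(u)=\frac1k\sum_r\tanh(4k\,v_r\cdot u).$$
This function is odd and invariant under rotation by $2\pi/k$. Its angular frequencies are therefore nonzero multiples of $k$, so it is orthogonal to all polynomials of degree less than $k$.

Since $k$ is odd, $|\sum_r\operatorname{sign}(v_r\cdot u)|\ge1$ almost everywhere. For $G\sim\mathcal N(0,1)$,
$$\mathbb E|\tanh(4kG)-\operatorname{sign}G|\le2\,\mathbb Ee^{-8k|G|}\le0.2/k.$$
Hence $\mathbb E|g|\ge0.8/k$, and the mixture is at distance at least $0.4/k$ from the model in which all $\beta^{(r)}$ are zero. A hypothesis with error $0.1/k$ distinguishes the two cases without further queries, because $D$ is known. $\square$

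### A.6 Proof of Theorem 4

We use the classical expression of a parity as an alternating sum of thresholds. We try every value of $k=|T|$ and check the resulting answers on fresh samples. By appending at most three fresh random bits to $y$ and adding them to the label, we may assume that $k\ge3$ is odd. Let $n$ be the resulting dimension, and let $s(y)=\sum_{j\in T}y_j$. Add independent noise to the labels so that each is correct with probability exactly $\frac12+\frac1{2k}$.

Let $x_a=z_a\,(y,1)$, where the $z_a$ are independent uniform bits. Consider the uniform mixture of PL models given by
$$\beta^{(r)}\cdot(y,1)=n\,(-1)^{r-1}\big(2s(y)-2r+1\big),\qquad1\le r\le k.$$
These numbers have absolute value between $n$ and $2n^2$. Their signs sum to $1$ if $s(y)$ is odd and to $-1$ if it is even. So the fraction of positive signs equals the probability that the noisy label is 1.

We simulate an agent as follows. If the label is 1, rank the alternatives with $z_a=1$ above the others. Otherwise rank them below the others. Order each group uniformly at random. Under PL, each comparison between the two groups goes against the sign with probability at most $e^{-n}$. The simulation is therefore within total variation distance $m^2e^{-n}$ of a true agent, which is negligible over polynomially many samples.

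Run the learner with $\varepsilon=2^{-m}/(100k)$. Given $(z_1,\dots,z_m)=(1,0,\dots,0)$, it predicts the probability that alternative 1 wins with mean error at most $1/(100k)$. The true probability is within $me^{-n}$ of $\frac12\pm\frac1{2k}$, where the sign is determined by the parity of $s(y)$. For large $n$, Markov's inequality shows that thresholding the prediction at $\frac12$ gives a function $F$ that equals the parity on at least 96% of the inputs.

For uniform $y$, we then have $F(y)\oplus F(y\oplus e_j)=1\{j\in T\}$ with probability at least $0.92$. Majority votes recover $T$. $\square$
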